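\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oo}{\mathbb{O}}
\newcommand{\Ex}{\mathcal{E}}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Bidding games with nondecreasing cost densities]
{Uniqueness and computation of equilibrium in bidding games with
nondecreasing cost densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91B26}
\keywords{Auctions, Bayesian games, Bertrand competition, Discrete choice,
Electricity markets, Equilibrium computation, Uniqueness.}

\begin{abstract}
We consider sellers who compete on price under a cap, and whose independent
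private costs have bounded nondecreasing densities up to that cap. We assume that
nobody bids below cost and that every price below the cap can attract some demand.
We prove that there is at most one equilibrium, for every discrete choice demand
system and any number of sellers. The same holds for a cost-minimizing buyer whose
bill is a sum of differentiable two-seller terms, which covers the two-node
electricity market at every positive level of transmission losses. The equilibrium
exists when demand is continuous. In these markets a Newton dynamic computes an
ex ante $\varepsilon$-equilibrium with a number of arithmetic operations
polynomial in $1/\varepsilon$ and in the number of sellers.
\end{abstract}

\maketitle

\section{Introduction}

Sellers who set prices without knowing each other's costs play a Bayesian game.
Their demand may come from consumers who choose among differentiated products,
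from a procurement agency that scores the offers, or from the operator of a power
grid. Such a model makes a prediction only if its equilibrium is unique and can be
computed. The usual way to secure both properties is to restrict the demand until
best replies become monotone or contracting. We show that one can restrict the
cost distributions instead, and leave the demand almost free.

The key step is to compare two equilibria with their geometric mean. At this mean,
the sellers' optimality conditions force total sales to fall, while the buyers'
choices forbid it. We first recall what is known.

\textbf{Strategic complementarities.}
Pure equilibria exist under supermodularity or single crossing conditions, by the
work of Vives \cite{vives}, Athey \cite{athey} and Van Zandt and Vives \cite{vzv}.
Our starting point is the paper of Heymann and Jofr\'e \cite{hj}. For bidding
games with increasing differences, they derive uniqueness from the scale
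invariance of an inelastic demand and some regularity conditions. When payoffs are
also concave, they prove that a gradient dynamic converges. Their example is an
electricity market with quadratic losses, in the line of Escobar and Jofr\'e
\cite{ej}. It violates increasing differences when the losses are small, and their
experiments lead them to suggest that weaker assumptions should suffice.

\textbf{Differentiated products.}
With known costs, Caplin and Nalebuff \cite{cn} obtain existence from a concavity
condition on the distribution of tastes, and uniqueness in special cases. For
mixed logit demand, Aksoy-Pierson, Allon and Federgruen \cite{aaf} obtain
uniqueness by bounding the market shares. With private costs, Liu, Sun and Xu
\cite{lsx} give sufficient conditions for the multinomial logit.

\textbf{Concave games.}
General uniqueness theorems for Bayesian games rest on the monotonicity of the
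payoff gradient, following Rosen \cite{rosen} and Ui \cite{ui}, or on a
contraction, as in Su and Xu \cite{sx}. Monotonicity already fails in the first
price auction with two bidders and uniform values \cite{blopw}.

\textbf{First price auctions.}
When the lowest price takes the whole market, the first order conditions are
ordinary differential equations. Uniqueness then holds for much more general
priors than ours, see Maskin and Riley \cite{mr} and Lebrun \cite{lebrun}. This
method is lost with product differentiation or transmission losses, because a bid
then competes with a whole range of rival bids. Our condition on the prior
corresponds to a concave distribution of values in a selling auction. Ahunbay and
Bichler \cite{ab} use its strict version to study the coarse correlated equilibria
of the symmetric first price auction.

\textbf{Equilibrium computation.}
For symmetric first price auctions, Filos-Ratsikas, Giannakopoulos, Hollender and
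Kokkalis \cite{fghk} give efficient algorithms. Bichler, Hierhager and H\"ohener
\cite{bhh} prove that symmetric gradient play converges in a class that contains
these auctions and homogeneous-good Bertrand competition. With asymmetric priors,
discrete bids and general tie-breaking, Chen and Peng \cite{cp} show that the
problem is PPAD-complete.

\textbf{Contributions.}
We assume independent costs with bounded nondecreasing densities up to the price
cap, for instance uniform costs. We exclude bids below cost, and require that
every price below the cap can attract demand. We then prove that there is at most
one equilibrium for \emph{every} discrete choice demand and any number of sellers.
No complementarity, concavity, symmetry or bound on market shares is needed, and
the demand may be discontinuous. We know of no earlier uniqueness theorem that
leaves the distribution of tastes unrestricted. The result also holds for two
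producers facing any cost-minimizing buyer with continuous inelastic demand, and
for networks made of such pairs. In particular, for these priors it settles
uniqueness in the market of \cite{hj} at every positive level of losses. The
inequality behind the proof also gives a polynomial approximation scheme. Our
theorems do not contain those of \cite{hj}, which need no monotonicity of the
density, and an example shows that we cannot drop this hypothesis.

Several ingredients are borrowed. Writing a monotone density as a mixture of
uniform ones goes back to Khinchine. The link between margins and the demand curve
is the one used for estimation by Guerre, Perrigne and Vuong \cite{gpv}. Convexity
in logarithmic variables appears in programs for competitive equilibria, such as
Jain's \cite{jain}. Our dynamic is a global Newton method in the sense of Smale
\cite{smale}, applied to complementarity products as in Kojima, Megiddo and Noma
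\cite{kmn}.

The model and the three theorems are stated in \S\ref{sec:game} and applied in
\S\ref{sec:application}. We prove uniqueness in \S\ref{sec:uniqueness}, study the
dynamic in \S\ref{sec:dynamic}, and deduce the scheme and existence in
\S\ref{sec:scheme}.

\section{Game presentation and main results}
\label{sec:game}

\subsection{Definitions}

The sellers form the set $\I=\{1,\dots,n\}$, with $n\ge2$. Costs and bids lie in
$\B=[c_*,1]$, where $0<c_*<1$ and the price cap is normalized to $1$. A
\emph{kernel} $K:\B^n\to[0,K^+]^n$ gives the quantity $K^i(b)$ sold by $i$ at the
bid profile $b$. We consider two families of kernels.

\begin{definition}[Choice market]
Let $(\Omega,\rho)$ be a finite measure space of buyers. Each buyer $\omega$ has a
strict total order on the offers $(i,b)\in\I\times\B$ and an outside option $0$,
and prefers $(i,b)$ to $(i,b')$ when $b<b'$. Comparisons are jointly measurable in
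the buyer and the prices. For $i\in\I\cup\{0\}$, $K^i(b)$ is the mass of the
buyers who choose $i$ among $0,(1,b^1),\dots,(n,b^n)$.
\end{definition}

\begin{definition}[Dispatch market]
The kernel is $K=\nabla V$, with $V(b)=\sum_{i<j}V^{ij}(b^i,b^j)$. Each $V^{ij}$
is $C^1$, concave, nondecreasing and homogeneous of degree one on $(0,\infty)^2$.
\end{definition}

Here $V$ is the bill of a buyer who meets a fixed need at least cost. The kernel
of a dispatch market is scale invariant, as in \cite{hj}.

\subsection{Game presentation}

\subsubsection{Notations}
The costs $c^i$ are private and independent, with densities $p^i$ on $\B$. A pure
strategy is a measurable map $\sigma^i:\B\to\B$ from costs to bids. A mixed
strategy draws the bid at random given the cost. If $\mu^j$ is the law of the bid
of $j$, the \emph{demand curve} and the \emph{best profit} of seller $i$ are
\[
D^i(b)=\int K^i(b,b^{-i})\prod_{j\ne i}\mu^j(\dd b^j),\qquad
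U^i(c)=\sup_{b\in\B}\,(b-c)D^i(b).
\]

\begin{definition}[Equilibrium]
A strategy profile is an \emph{equilibrium} if, for all $i$, the bid $b^i$ almost
surely satisfies $b^i\ge c^i$ and $(b^i-c^i)D^i(b^i)=U^i(c^i)$. It is an
\emph{$\varepsilon$-equilibrium} if the ex ante regret
$\E[U^i(c^i)-(b^i-c^i)D^i(b^i)]$ of each seller is at most $\varepsilon$.
\end{definition}

We identify strategies that agree for almost every cost.

\begin{assumption}[Kernel]\label{as:kernel}
$K$ is the kernel of a choice market or of a dispatch market.
\end{assumption}

\begin{assumption}[Monotone densities]\label{as:density}
Each $p^i$ is bounded and nondecreasing on $\B$.
\end{assumption}

\begin{assumption}[Access]\label{as:access}
For all $i$ and $b^i<1$, there is $b^{-i}\in[c_*,1)^{n-1}$ such that
$K^i(b^i,b^{-i})>0$.
\end{assumption}

The densities may differ across sellers and may vanish near $c_*$. Assumption
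\ref{as:access} rules out types that can never sell, and whose bids would be
arbitrary.

\subsubsection{Layers and conjectures}
By Assumption \ref{as:density}, there is a finite measure $\lambda^i$ on $[c_*,1)$
with $p^i(c)=\lambda^i([c_*,c])$ almost everywhere. The law of $c^i$ is thus the
mixture, with weights $\lambda^i(\dd a)$, of the Lebesgue measures on the
intervals $[a,1]$. We call these measures the \emph{layers} of seller $i$.

Our dynamic uses a grid $b_k=c_*+k\delta$, $0\le k\le M$, with $b_M=1$. Suppose
that the densities are constant on its cells. Then $\lambda^i$ consists of atoms
$\lambda^i_l>0$ at some of the points $b_l$, $l<M$. A \emph{conjecture} $\theta$
assigns to each such layer $(i,l)$ the quantities
$\theta_{l+1}>\dots>\theta_M>0$ that it expects to sell at the prices
$b_{l+1},\dots,b_M$. We omit the indices $(i,l)$. Set $\gamma_l=b_l$,
$\gamma_M=1$ and
\[
\gamma_k=b_k-\frac{\delta\,\theta_{k+1}}{\theta_k-\theta_{k+1}}\quad(l<k<M),
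\qquad \mu_k=\gamma_k-\gamma_{k-1}\quad(l<k\le M).
\]
Under the conjecture, cost $c$ prefers $b_{k+1}$ to $b_k$ exactly when
$c>\gamma_k$. So if all the $\mu_k$ are positive, a mass $\mu_k$ of the layer bids
$b_k$. Summing over the layers with weights $\lambda^i_l$ gives bid laws $\mu^i$,
hence demand curves $D^i$. The \emph{residual} $R(\theta)$ is the vector of
conjectured sales minus actual sales, with coordinates
\[
R_k=\mu_k\big(\theta_k-D^i(b_k)\big).
\]
Let $\Oo$ be the open set of conjectures for which all the $\mu_k$ and $R_k$ are
positive. For $\theta\in\Oo$, let $\sigma_\theta$ be the profile of nondecreasing
pure strategies with bid laws $\mu^i$.

\subsection{Main results}

\begin{theorem}[Uniqueness]\label{th:uniqueness}
Under Assumptions \ref{as:kernel}, \ref{as:density} and \ref{as:access}, the game
has at most one equilibrium, pure or mixed. If it exists, it is pure and
nondecreasing.
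\end{theorem}

\begin{theorem}[Newton dynamic]\label{th:dynamic}
Let Assumptions \ref{as:kernel} and \ref{as:density} hold, with densities that are
constant on the cells of a grid of mesh $\delta\le c_*/5$. Then $\Oo$ is nonempty.
From any $\theta(0)\in\Oo$, the system
\begin{equation}\label{eq:newton}
\nabla R(\theta)\,\partial_t\theta=-R(\theta)
\end{equation}
has a unique solution in $\Oo$, defined for all $t\ge0$. The profile
$\sigma_{\theta(t)}$ is an $\varepsilon_t$-equilibrium, with
$\varepsilon_t=K^+\delta+e^{-t}\|R(\theta(0))\|_\infty/\delta$.
\end{theorem}

In the next statement, a \emph{query} evaluates the distribution function of a
cost or the gradient of some $V^{ij}$. In a choice market, where we normalize
$\rho$ to a probability, a query may also draw a buyer from $\rho$, or ask a drawn
buyer to compare two options.

\begin{theorem}[Computation and existence]\label{th:scheme}
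Let Assumptions \ref{as:kernel} and \ref{as:density} hold, with $K^+=1$ and $c_*$
fixed, and let $0<\varepsilon<1$.
\begin{itemize}
\item A pure nondecreasing $\varepsilon$-equilibrium can be computed with a number
of queries and real arithmetic operations polynomial in $n$ and $1/\varepsilon$.
The scheme is deterministic in a dispatch market. In a choice market it succeeds
with probability at least $1-\varepsilon$.
\item If in addition Assumption \ref{as:access} holds and $K$ is continuous, the
game has exactly one equilibrium. Pure nondecreasing $\varepsilon$-equilibria
converge to it in $L^1$ as $\varepsilon\to0$.
\end{itemize}
\end{theorem}

\section{Application}
\label{sec:application}

\textbf{The two-node electricity market.}
In the example of \cite{hj}, each of two nodes has a producer and a demand $d>0$.
A flow $h$ on the line between them dissipates $rh^2$, with $r>0$. The operator's
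bill is
\[
V(x,y)=\min_h\Big[x\big(d+h+\tfrac r2h^2\big)_+
+y\big(d-h+\tfrac r2h^2\big)_+\Big].
\]
This function is concave, nondecreasing and homogeneous of degree one. For every
$h$, at least one of the two productions is positive, so the objective is strictly
convex and its minimizer is unique. Hence $V$ is $C^1$ and $\nabla V$ is the
vector of productions. Assumption \ref{as:access} holds because $K^i(b,b)=d$.

Under Assumption \ref{as:density}, this market therefore has exactly one
equilibrium for all $r$, $d$ and $c_*$. The bound on the work needed to compute an
$\varepsilon$-equilibrium does not depend on $r$. In \cite{hj}, the hypotheses are
checked when the bids stay within a factor two and the operator never reaches a
corner solution. For a given range of bids, this excludes small $r$.

The same argument applies to two producers on any grid, with any constraints on
the flows, provided that the least-cost productions are nonnegative and unique at
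all positive bids.

\textbf{Several nodes.}
Place a producer and a demand $d^i>0$ at each node of a connected graph. Let the
line $ij$ have a loss coefficient $r^{ij}>0$ and a capacity $T^{ij}$, with
$d^i\ge\sum_jT^{ij}$. Write $d^i=\sum_jd^{ij}$ with $d^{ij}\ge T^{ij}$. The bill
is the sum over the lines of
\[
V^{ij}(x,y)=\min_{|h|\le T^{ij}}\Big[x\big(d^{ij}+h+\tfrac12r^{ij}h^2\big)
+y\big(d^{ji}-h+\tfrac12r^{ij}h^2\big)\Big].
\]
This is again a dispatch market, and $K^i=d^i$ at equal bids.

\textbf{Differentiated products and procurement.}
Any random utility model in which utilities are nonincreasing in price is a choice
market, once ties are broken by a random priority order. This includes mixed
logit, probit and Hotelling demands, with arbitrary correlation between tastes. It
also includes first price procurement with random quality scores or rounded bids.

The cap may be a binding reserve price. Indeed, suppose that sellers with a cost
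above the cap stay out. Their absence can be recorded in $\omega$, by ranking
their offers below the outside option. Assumption \ref{as:density} then concerns
only the density below the cap. Choice markets are also invariant under a common
increasing affine change of costs and prices. We thus cover the cost distributions
proportional to $c^k$, $k\ge1$, which correspond to Pareto productivities
\cite{mo}.

\textbf{The assumption on the densities cannot be dropped.}
Using this invariance, take $\B=[0,1]$ and two sellers with the log-concave
density $3(1-c)^2$. The buyer always buys, notices only whether each price exceeds
$1/2$, and breaks ties with a fair coin. Assumptions \ref{as:kernel} and
\ref{as:access} hold. Suppose that the rival bids $1$ with probability $x$, and
$1/2$ otherwise. One of these two bids is then optimal, and they earn $(1-c)x/2$
and $(1/2-c)(1+x)/2$ respectively. The bid $1$ is optimal when $c\ge(1-x)/2$,
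which has probability $(1+x)^3/8$. The equation $8x=(1+x)^3$ has the roots $1$ and
$\sqrt5-2$, so there are at least two equilibria.

\section{Uniqueness of the equilibrium}
\label{sec:uniqueness}

\subsection{General preliminary results}

\begin{definition}[Consistent pair]
Fix a layer $[a,1]$. Let $\mu$ be a measure of mass $1-a$ on $(a,1]$ that vanishes
near $a$, and set
\[
G(b)=\mu((b,\infty)),\qquad m(b)=G(b)-(1-b).
\]
Let $\theta$ be positive on $(a,1)$ and absolutely continuous on $[a',1]$ for all
$a'>a$. The pair $(\mu,\theta)$ is \emph{consistent} if $m>0$ and
$m\theta'=-\theta$ almost everywhere on $(a,1)$.
\end{definition}

If the layer bids monotonically, $1-G(b)$ is the cost that bids $b$, and $m(b)$ is
its margin. Consistency is then the first order condition for the demand curve
$\theta$. On $(a,1]$ we have
\begin{equation}\label{eq:margin}
0\le m\le G,\qquad m\le b-a,\qquad \dd m=\dd b-\dd\mu,\qquad m(1)=0 .
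\end{equation}
Near $a$ we have $m=b-a$, so $\theta=u/(b-a)$ for some constant $u>0$.

Given two consistent pairs $(\mu,\theta)$ and $(\tilde\mu,\tilde\theta)$ of the
same layer, define their \emph{mean} $(\bar\mu,\bar\theta)$ by
\[
\bar\mu((b,\infty))=\bar G(b)=\sqrt{G(b)\tilde G(b)},\qquad
\bar\theta=\sqrt{\theta\tilde\theta},\qquad \bar m=\bar G-(1-b).
\]
The mean is not consistent in general. If a quantity takes the values $X$,
$\tilde X$ and $\bar X$ at the two pairs and at their mean, we write
\[
\Delta X=X+\tilde X-2\bar X .
\]
For instance $\Delta m=\Delta G=(\sqrt G-\sqrt{\tilde G})^2$. On $(a,1)$, set
\[
\kappa=\frac{\bar m}{m}+\frac{\bar m}{\tilde m}-2,\qquad
\chi=\frac{(G-\tilde G)^2}{2\bar G}
=\Delta G\Big(1+\frac{G+\tilde G}{2\bar G}\Big).
\]
With $g=\sqrt G$ and $\tilde g=\sqrt{\tilde G}$, we have
$\kappa=(\tilde g-g)(g\tilde m-\tilde gm)/(m\tilde m)$ and
$g\tilde m-\tilde gm=(\tilde g-g)(\bar G+1-b)$. Since
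$m\tilde m\le\bar G^2\le\bar G$, this gives
\begin{equation}\label{eq:kappa}
\kappa\ \ge\ \frac{\bar G}{m\tilde m}\,\Delta G\ \ge\ \Delta G\ \ge\ 0 .
\end{equation}

\begin{lemma}[Seller side]\label{lem:seller}
Two consistent pairs of the layer $[a,1]$ satisfy
\[
\Delta\!\int\theta\,\dd\mu\ \ge\int_a^1\kappa\bar\theta\,\dd b,\qquad
\Delta\!\int b\,\theta\,\dd\mu\ \ge\int_a^1(a\kappa+\chi)\bar\theta\,\dd b .
\]
\end{lemma}

\begin{proof}
The function $\bar\theta$ is monotone and continuous on $(a,1]$, and locally
absolutely continuous on $(a,1)$. It is therefore absolutely continuous up to $1$.
Since $\bar\theta'=-\frac12\bar\theta(1/m+1/\tilde m)$, we have
\[
\dd(\bar m\bar\theta)=-\bar\theta\,\dd\bar\mu-\tfrac12\kappa\bar\theta\,\dd b .
\]
The product $\bar m\bar\theta$ equals $\sqrt{u\tilde u}$ near $a$ and vanishes at
$1$. Integrating against $1$ and against $b$ over $(a,1]$ gives
\begin{align}
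\int\bar\theta\,\dd\bar\mu&=\sqrt{u\tilde u}
-\frac12\int_a^1\kappa\bar\theta\,\dd b,\label{eq:sales}\\
\int b\,\bar\theta\,\dd\bar\mu&=a\sqrt{u\tilde u}
+\int_a^1\Big(\bar m-\frac{b\kappa}2\Big)\bar\theta\,\dd b.\label{eq:revenue}
\end{align}
These formulas also apply to each pair, which is its own mean, with $\kappa=0$. In
particular $\int\theta\,\dd\mu=u$, and the first inequality follows from
$u+\tilde u\ge2\sqrt{u\tilde u}$.

Let $Y=m\theta+\tilde m\tilde\theta-(m+\tilde m)\bar\theta$. From
\eqref{eq:revenue} and $2\bar m=m+\tilde m-\Delta G$, we get
\[
\Delta\!\int b\,\theta\,\dd\mu\ \ge\int_a^1Y\,\dd b
+\int_a^1(\Delta G+b\kappa)\bar\theta\,\dd b .
\]
We claim that $\int Y\,\dd b\ge0$. We have $\Delta\theta\ge0$, and
\eqref{eq:margin} gives $\dd(m\tilde m)\le(m+\tilde m)\,\dd b$. Consistency gives
\[
m\tilde m\,(\Delta\theta)'=-\tilde m\theta-m\tilde\theta+(m+\tilde m)\bar\theta .
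\]
Together these yield $\dd(m\tilde m\,\Delta\theta)\le Y\,\dd b$. The function
$m\tilde m\,\Delta\theta$ vanishes at $1$, and equals
$(b-a)(\sqrt u-\sqrt{\tilde u})^2$ near $a$. This proves the claim.

Finally, \eqref{eq:kappa} and \eqref{eq:margin} give
\[
\chi-\Delta G=\Delta G\,\frac{G+\tilde G}{2\bar G}
\le\frac\kappa2\Big(m\frac{\tilde m}{\tilde G}+\tilde m\frac mG\Big)
\le(b-a)\kappa .
\]
Hence $\Delta G+b\kappa\ge a\kappa+\chi$, which proves the second inequality.
\end{proof}

A dispatch market can also be described by a population of buyers. The function
$v(s)=V^{ij}(s,1)$ is nonnegative, nondecreasing, concave and $C^1$. So
$\nu=-\dd v'$ is an atomless measure on $(0,\infty)$. Integrating
$v'(s)=v'(\infty)+\nu((s,\infty))$ and using homogeneity, we obtain
\[
V^{ij}(x,y)=v'(\infty)\,x+v(0^+)\,y+\int\min(x,\tau y)\,\nu(\dd\tau).
\]
Summing over the pairs gives a $\sigma$-finite measure $\rho$, sets
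$J(\omega)\subset\I$ with one or two elements, and factors $\tau^j(\omega)>0$ such
that
\begin{equation}\label{eq:representation}
V(b)=\int\min_{j\in J}\tau^jb^j\,\dd\rho,\qquad
K^i(b)=\int_{\{i\in J\}}\tau^i\prod_{j\in J\setminus\{i\}}
\mathbf 1_{\{\tau^jb^j>\tau^ib^i\}}\,\dd\rho .
\end{equation}
At each $b$, ties are $\rho$-negligible. In both kinds of market, $K^i$ is thus
nonincreasing in $b^i$ and nondecreasing in $b^{-i}$.

A \emph{state} is a measurable family of consistent pairs $(\mu^i_a,\theta^i_a)$,
one for each layer of each seller, with $\int\theta^i_a\,\dd\mu^i_a$ bounded. It
defines the bid laws $\mu^i=\int\mu^i_a\,\lambda^i(\dd a)$ and the demand curves
$D^i$. We take the mean of two states layer by layer. It defines in the same way
$\bar\mu^i=\int\bar\mu^i_a\,\lambda^i(\dd a)$ and the demand curves $\bar D^i$
against these laws.

\begin{lemma}[Buyer side]\label{lem:buyer}
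Two states satisfy $\bar D^i\le\sqrt{D^i\tilde D^i}$ for all $i$. In a choice
market,
\[
\Delta\sum_i\int D^i\,\dd\mu^i\le0 .
\]
In a dispatch market,
\[
\Delta\sum_i\int b\,D^i\,\dd\mu^i
\le\sum_i\int\!\!\int_a^1\chi^i_a\,\bar D^i\,\dd b\,\lambda^i(\dd a).
\]
\end{lemma}

\begin{proof}
Let $A$ be an interval of the form $(b,1]$ or $[b,1]$. In each layer,
$\bar\mu^j_a(A)^2=\mu^j_a(A)\tilde\mu^j_a(A)$. The Cauchy--Schwarz inequality then
gives $\bar\mu^j(A)^2\le\mu^j(A)\tilde\mu^j(A)$. In both kinds of market, $D^i(b)$
is an integral over $\omega$, with nonnegative weights, of products of terms
$\mu^j(A^j)$. Here $A^j$ is the set of bids of $j$ that lose to $(i,b)$, and it is
an interval of the above form. A second use of the Cauchy--Schwarz inequality
proves the first claim.

In a choice market, the same argument applies to the expected mass $D^0$ of buyers
who take the outside option. Hence $\Delta D^0\ge0$. Since
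$\sum_i\int D^i\,\dd\mu^i=\rho(\Omega)-D^0$ for any bid laws, the second claim
follows.

In a dispatch market, Euler's identity and \eqref{eq:representation} give
\[
\sum_i\int b\,D^i\,\dd\mu^i=\E V
=\int\!\!\int\!\!\int_0^\infty P\,\dd s\prod_{j\in J}\lambda^j(\dd a^j)\,\dd\rho,
\qquad P=\prod_{j\in J}G^j_{a^j}(s/\tau^j).
\]
The same formula holds for the other state and for the mean. If $s\ge\tau^j$ for
some $j\in J$, then $P=\tilde P=\bar P=0$. Otherwise, let $y_j$ be the value of
$\sqrt{G^j_{a^j}/\tilde G^j_{a^j}}$ at $s/\tau^j$, and let $y=\prod_{j\in J}y_j$.
As $J$ has at most two elements, the inequality $2xx'\le x^2+x'^2$ gives
\[
\Delta P=\bar P\Big(y+\frac1y-2\Big)
\le\frac{\bar P}2\sum_{i\in J}\Big(y_i-\frac1{y_i}\Big)^2
=\sum_{i\in J}\chi^i_{a^i}(s/\tau^i)
\prod_{j\in J\setminus\{i\}}\bar G^j_{a^j}(s/\tau^j),
\]
where $\chi^i_a$ is extended by zero outside $(a,1)$. In the term of index $i$,
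substitute $s=\tau^ib$. By \eqref{eq:representation}, integration over $\omega$
and over the layers of the rival produces $\bar D^i(b)$. This is the last claim.
\end{proof}

Set $w(b)=1$ and $\iota=0$ in a choice market, and $w(b)=b$ and $\iota=1$ in a
dispatch market. The \emph{excess} of a state, or of the mean of two states, is
\[
\Ex=\sum_i\int\!\!\int w\,(\theta^i_a-D^i)\,\dd\mu^i_a\,\lambda^i(\dd a).
\]
Subtracting Lemma \ref{lem:buyer} from Lemma \ref{lem:seller}, we obtain the
inequality on which the three theorems rest:
\begin{equation}\label{eq:main}
\Ex+\tilde\Ex-2\bar\Ex\ \ge\ \sum_i\int\!\!\int_a^1
\Big[c_*\kappa^i_a\bar\theta^i_a
+\iota\,\chi^i_a\big(\bar\theta^i_a-\bar D^i\big)\Big]\dd b\,\lambda^i(\dd a).
\end{equation}

\subsection{Uniqueness}

\begin{lemma}\label{lem:equilibrium}
Under the assumptions of Theorem \ref{th:uniqueness}, each strategy $\sigma^i$ of
an equilibrium is pure, nondecreasing and determined by $D^i$. Moreover, there is
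a state with the same bid laws such that $\theta^i_a\ge D^i$ on $(a,1]$, with
equality $\mu^i_a$-almost everywhere.
\end{lemma}

\begin{proof}
We drop the index $i$. The rivals bid at least their costs, which are arbitrarily
close to $1$ with positive probability. By Assumption \ref{as:access} and the
monotonicity of $K$, we get $D>0$ on $[c_*,1)$. So $U$ is convex, $K^+$-Lipschitz,
positive on $[c_*,1)$ and zero at $1$. In particular it is strictly decreasing.

If $U$ is differentiable at an interior cost $c$ and $b$ is optimal for $c$, then
$U'(c)=-D(b)$, so $b=c-U(c)/U'(c)$. The strategy is therefore a pure strategy
$\sigma$ determined by $D$. Below we discard the null set of costs at which
$\sigma$ is not optimal.

Fix a layer, and let $\mu$ be the image by $\sigma$ of the Lebesgue measure on
$[a,1]$. It vanishes near $a$, because
$\sigma(c)\ge c+U(c)/K^+\ge a+U(a)/K^+$. For $b\in(a,1]$, define
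\[
\phi(b)=\sup_{c\in[a,1)}\frac{b-c}{U(c)},\qquad \theta(b)=\frac1{\phi(b)} .
\]
For $b<1$ the supremum is finite, and it is attained at some $c(b)\in[a,b)$. The
function $\phi$ is positive, increasing, convex and lower semicontinuous. So
$\theta$ is monotone and continuous on $(a,1]$, and locally Lipschitz on $(a,1)$.
It is thus absolutely continuous on every $[a',1]$ with $a'>a$.

The inequalities $(b-c)D(b)\le U(c)$ give $D\le\theta$. They are equalities at
$b=\sigma(c)$. Hence $D(\sigma(c))=\theta(\sigma(c))$, and $1/U(c)$ is a
subgradient of $\phi$ at $\sigma(c)$. Since $1/U$ is strictly increasing, $\sigma$
is nondecreasing.

It remains to check consistency. Let $b\in(a,1)$ be a point where $\phi$ is
differentiable. Then $\phi'(b)=1/U(c(b))$, that is,
$(b-c(b))\theta'(b)=-\theta(b)$. By monotonicity of the subgradients,
$\sigma(c)>b$ for $c>c(b)$, and $\sigma(c)<b$ for $a\le c<c(b)$. Therefore
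$G(b)=1-c(b)$ and $m(b)=b-c(b)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniqueness}]
Take two equilibria and the states given by Lemma \ref{lem:equilibrium}. Then
$\Ex=\tilde\Ex=0$. By Lemma \ref{lem:buyer},
\[
\bar\theta^i_a\ge\sqrt{D^i\tilde D^i}\ge\bar D^i,
\]
so $\bar\Ex\ge0$. The left side of \eqref{eq:main} is thus nonpositive, while both
terms on its right side are nonnegative. Hence $\kappa^i_a=0$ almost everywhere.
By \eqref{eq:kappa}, $G^i_a=\tilde G^i_a$ for $\lambda^i$-almost every $a$. The
two equilibria have the same bid laws, and so the same demand curves. By Lemma
\ref{lem:equilibrium} they coincide.
\end{proof}

For continuous kernels, such as the one of the electricity market, bids below cost
need not be excluded by assumption.

\begin{lemma}\label{lem:below}
Let the three assumptions hold and let $K$ be continuous. If every seller almost
surely plays a best reply, then almost surely no bid is below cost.
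\end{lemma}

\begin{proof}
Let $\beta^i$ be the top of the support of $\mu^i$, and let
$S=\{i:\beta^i<1\}$. For $i\in S$, the costs in $(\beta^i,1)$ have positive
probability and bid at most $\beta^i$. They could avoid a loss by bidding $1$, so
they sell nothing. Hence $D^i(\beta^i)=0$, and $K^i(\beta)=0$ by continuity.

Suppose that $S$ contains some $i$. By Assumption \ref{as:access}, a positive mass
of buyers chooses $(i,\beta^i)$ when all the rivals bid $1$. At the profile
$\beta$, these buyers choose sellers of $S$, which is a contradiction. So $S$ is
empty. Then $D^i>0$ on $[c_*,1)$, and a bid below cost makes a loss.
\end{proof}

\section{A dynamic that leads to approximate equilibria}
\label{sec:dynamic}

\subsection{The Jacobian of the residual}

A conjecture $\theta\in\Oo$ defines a state. In the layer $a=b_l$, put the mass
$\mu_k$ at $b_k$, and set
\[
\theta(b)=\theta_{k+1}\frac{b_{k+1}-\gamma_k}{b-\gamma_k}
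\qquad\text{for } b\in(b_k,b_{k+1}],\quad l\le k<M .
\]
This function is continuous by the definition of $\gamma_k$. On $(b_k,b_{k+1})$ we
have $G=1-\gamma_k$ and $m=b-\gamma_k>0$. The pair is therefore consistent, with
$u=\delta\theta_{l+1}$.

For $L\ge1$, let $\Oo_L$ be the set of $\theta\in\Oo$ whose residuals all lie in
$[1/L,L]$. We call a quantity \emph{polynomial} if it is bounded by a universal
polynomial in $n$, $L$, $K^+$, $1/\delta$ and $1/\min\lambda^i_l$. Note that $M$,
$1/c_*$ and the $\lambda^i_l$ are at most $1/\delta$.

\begin{lemma}\label{lem:jacobian}
Under the assumptions of Theorem \ref{th:dynamic}, the set $\Oo_L$ is compact. On
it, $\nabla R$ is invertible, and the norms of $\nabla R$, $\nabla^2R$ and
$(\nabla R)^{-1}$ are polynomial. Each of its points is the center of a ball of
inverse polynomial radius contained in $\Oo_{2L}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sales}, $\delta\theta_{l+1}=\sum_k\mu_k\theta_k\le ML+K^+$ on
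$\Oo_L$. We also have
\[
\theta_k\ge\frac1L,\qquad \mu_k\ge\frac1{L\theta_{l+1}},\qquad
\theta_k-\theta_{k+1}=\frac{\delta\theta_{k+1}}{b_k-\gamma_k}\ge\frac\delta L .
\]
So $\Oo_L$ is a compact subset of $\Oo$. Each $D^i(b_k)$ is multilinear in the
probability vectors $\mu^j$, with coefficients in $[0,K^+]$. Its first and second
partial derivatives in these vectors are thus at most $K^+$. The bounds on
$\nabla R$ and $\nabla^2R$ follow. A segment that starts in $\Oo_L$ can leave
$\Oo_{2L}$ only after some residual has reached $1/(2L)$ or $2L$. The bound on
$\nabla R$ in $\Oo_{2L}$ then gives the ball.

We turn to the inverse. Let $\theta\in\Oo_L$, and let $\tilde\theta\in\Oo_{2L}$ be
so close to $\theta$ that $1/2\le G/\tilde G\le2$ on $(a,1)$ in every layer. We
bound both sides of \eqref{eq:main}.

For $x\ge y\ge0$ and $x'\ge y'\ge0$, the Cauchy--Schwarz inequality gives
$\sqrt{xx'}-\sqrt{yy'}\ge\sqrt{(x-y)(x'-y')}$. Together with Lemma
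\ref{lem:buyer}, this shows that at each $b_k$
\[
\bar\mu_k\ge\sqrt{\mu_k\tilde\mu_k},\qquad
\bar\theta-\bar D\ge\sqrt{(\theta-D)(\tilde\theta-\tilde D)} .
\]
Since $w\le1$, the left side of \eqref{eq:main} is at most
$\sum_{i,l,k}\lambda^i_l\big(\sqrt{R_k}-\sqrt{\tilde R_k}\big)^2$.

On the right side, $\bar\theta-\bar D$ may be negative between the grid points.
The function $\chi$ is zero on the first cell of a layer, and constant on each
other cell $C=(b_k,b_{k+1})$. On $C$ we have
$\bar D\le\bar D(b_k)\le\bar\theta(b_k)$, so
\[
\int_C(\bar D-\bar\theta)\,\dd b\le\delta\int_C|\bar\theta'|\,\dd b
=\delta\int_C\frac{m+\tilde m}{2m\tilde m}\,\bar\theta\,\dd b .
\]
Moreover $\chi\le\Delta G\,(G+\tilde G)/\bar G$. With \eqref{eq:kappa} and
\eqref{eq:margin}, this gives
\[
\chi\,\frac{m+\tilde m}{2m\tilde m}
\le\kappa\,\frac{(G+\tilde G)^2}{2G\tilde G}\le\frac94\,\kappa .
\]
As $9\delta/4\le c_*/2$, the term in $\chi$ removes at most half of the term in
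$\kappa$. We now use $\kappa\ge\Delta G\ge(\gamma_k-\tilde\gamma_k)^2/4$ on $C$,
and $\bar\theta\ge1/(2L)$. Inequality \eqref{eq:main} becomes
\[
\frac{c_*\delta}{16L}\sum_{i,l,k}\lambda^i_l(\gamma_k-\tilde\gamma_k)^2
\le\sum_{i,l,k}\lambda^i_l\Big(\sqrt{R_k}-\sqrt{\tilde R_k}\Big)^2
\le L\sum_{i,l,k}\lambda^i_l(R_k-\tilde R_k)^2 .
\]
So $\|\gamma-\tilde\gamma\|$ is at most a polynomial times $\|R-\tilde R\|$. The
same then holds for the differences of the $\mu_k$, of the $D^i(b_k)$, and of
$\theta_k=D^i(b_k)+R_k/\mu_k$. Let $\tilde\theta$ tend to $\theta$ along an
arbitrary direction $\xi$. We find that $\|\xi\|$ is at most a polynomial times
$\|\nabla R(\theta)\xi\|$. Since $\nabla R$ is a square matrix, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:dynamic}}

\begin{proof}
Consider the conjecture $\theta^0$ given in each layer by
\begin{equation}\label{eq:start}
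\theta^0_k=\frac{2K^+M(M+1)}{(k-l)(k-l+1)} .
\end{equation}
It has $\gamma_k=(b_l+b_k)/2$ for $k<M$, so $\mu_k\ge\delta/2$. Also
$\theta^0_k\ge2K^+$. Its residuals lie in $[K^+\delta/2,\,K^+M(M+1)]$, and
$\theta^0\in\Oo$.

By Lemma \ref{lem:jacobian}, \eqref{eq:newton} defines a smooth vector field on
$\Oo$. Along a solution, $R(\theta(t))=e^{-t}R(\theta(0))$. On a bounded time
interval the solution thus stays in a compact set $\Oo_L$, so it exists for all
$t\ge0$.

It remains to bound the regret at a point $\theta\in\Oo$. Since $D^i$ is
nonincreasing, rounding a bid down to the grid shows that
\begin{equation}\label{eq:rounding}
U^i(c)\le K^+\delta+\max_j\,(b_j-c)_+D^i(b_j).
\end{equation}
First let each cost $c\in(\gamma_{k-1},\gamma_k)$ of the layer $l$ bid $b_k$. This
bid maximizes $(b_j-c)\theta_j$ over $j>l$, and $D^i(b_j)\le\theta_j$ for these
$j$. The maximum in \eqref{eq:rounding} is therefore at most $(b_k-c)\theta_k$,
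and the regret of $c$ is at most $K^+\delta+\theta_k-D^i(b_k)$. We integrate over
costs and layers, and use $\sum_l\lambda^i_l(M-l)\delta=1$. The ex ante regret is
at most
\begin{equation}\label{eq:regret}
K^+\delta+\|R(\theta)\|_\infty/\delta .
\end{equation}
The strategy $\sigma^i_\theta$ couples the same cost law and the same bid law
monotonically. As $D^i$ is nonincreasing, this coupling minimizes $\E[cD^i(b)]$,
by the rearrangement inequality. The other terms of the regret depend only on the
two laws. So \eqref{eq:regret} also bounds the regret of $\sigma^i_\theta$.
\end{proof}

\section{Computation and existence of the equilibrium}
\label{sec:scheme}

\subsection{Proof of Theorem \ref{th:scheme}}

\begin{proof}
Take the coarsest grid with $\delta\le\min(\varepsilon/6,c_*/5)$.

\emph{The data.} Average $p^i$ on each cell. Then mix the result, with weight
$\delta$, with the density proportional to $k$ on the $k$-th cell. The new density
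is nondecreasing, and all its weights $\lambda^i_l$ are at least $\delta^2$. Under
the monotone coupling, the old and the new cost differ by at most $2\delta$ in
expectation.

In a choice market, replace $\rho$ by the empirical measure of $N$ independent
buyers, where $N$ is the least integer with
$2n(M+1)^ne^{-2N\delta^2}\le\varepsilon$. By Hoeffding's inequality, with
probability at least $1-\varepsilon$, the new kernel is within $\delta$ of $K$ at
every grid profile. It is again the kernel of a choice market, and each $D^i(b_k)$
is now a sum of $N$ explicit products. In a dispatch market we keep $K$, and
$D^i(b_k)$ is a sum of at most $nM$ terms. In both cases, $R$ and $\nabla R$ can
be evaluated with polynomially many operations.

\emph{The iteration.} In the modified game, start from \eqref{eq:start} and apply
Euler's method to \eqref{eq:newton}, with a step $h\le1/2$:
\[
\theta^{s+1}=\theta^s-h\,\nabla R(\theta^s)^{-1}R(\theta^s).
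\]
Let $\zeta=\delta^2/(2M(M+1))$ and $L=8/(\zeta\delta)$. We stop at the first $s$
such that $(1-h)^s\le\zeta$. Up to that step, the coordinates of
$(1-h)^sR(\theta^0)$ lie in $[2/L,L/2]$.

By Lemma \ref{lem:jacobian} and Taylor's formula, there is a polynomial $Q\ge2$
with the following property. If $\theta^s\in\Oo_L$ and $h\le1/Q$, then
$\theta^{s+1}\in\Oo_{2L}$ and
\[
\|R(\theta^{s+1})-(1-h)R(\theta^s)\|_\infty\le Qh^2 .
\]
Take $h=1/(QL)$. Since $(1-h)Qh+Qh^2=Qh$, induction gives
\[
\|R(\theta^s)-(1-h)^sR(\theta^0)\|_\infty\le Qh=1/L
\quad\text{and}\quad\theta^s\in\Oo_L
\]
up to the last step. There are at most $1+QL\log(1/\zeta)$ steps, and at the end
$\|R\|_\infty\le\delta^2$. By \eqref{eq:regret}, the regret in the modified game
is at most $2\delta$.

\emph{The output.} We return the nondecreasing strategies that have the final bid
laws under the true densities. They are given by thresholds on the quantile of the
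cost. The proof of \eqref{eq:regret} uses \eqref{eq:rounding}, which holds for the
true kernel, and otherwise only the values of $D^i$ on the grid. Restoring the
true kernel therefore adds at most $2\delta$. The function
$U^i(c)-(b-c)D^i(b)$ is $1$-Lipschitz in $c$, so restoring the true densities adds
at most $2\delta$. The total regret is at most $6\delta\le\varepsilon$.

\emph{Existence and convergence.} Let $K$ be continuous and let Assumption
\ref{as:access} hold. Consider any sequence of pure nondecreasing
$\varepsilon$-equilibria with $\varepsilon\to0$. Such sequences exist by the first
part. By Helly's theorem, a subsequence converges pointwise to a profile $\sigma$.
Since $K$ is uniformly continuous, the demand curves converge uniformly, and the
regrets of $\sigma$ vanish. By Lemma \ref{lem:below}, $\sigma$ is an equilibrium.
By Theorem \ref{th:uniqueness}, every subsequential limit is this equilibrium.
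Hence the whole sequence converges to it in $L^1$ of the cost laws.
\end{proof}

\subsection{Remarks}

In a choice market, our inequalities reflect a hidden convexity. Use $\log G^i_a$
and $\log\theta^i_a$ as variables. The constraint $\theta^i_a\ge D^i$ is convex by
H\"older's inequality. The relaxed first order condition $(\log\theta)'\le-1/m$ is
convex too, because $y\mapsto1/(e^y-(1-b))$ is convex where it is positive. The
quantity $\kappa$ measures the slack that a midpoint leaves in this second
constraint.

The dynamic \eqref{eq:newton} is a method of computation. It uses the data of all
the sellers, so it is not a model of individual learning. We have not tried to
optimize the degree of the polynomial bound.

\section{Conclusion and possible extension}

With independent costs whose densities are bounded and nondecreasing up to the
cap, the equilibrium of a choice or dispatch market is unique when it exists,
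provided that every price below the cap can sell. It exists when the kernel is
continuous, and approximate equilibria can be computed with polynomially many
operations. Three questions remain open. The first is the largest class of priors
for which uniqueness holds for every demand. By \S\ref{sec:application}, it does
not contain all log-concave densities. The second is the case of grids with three
or more producers whose bill is not a sum of two-seller terms. The third is
whether the gradient dynamic of \cite{hj} converges in the electricity market when
the losses are small.

\begin{thebibliography}{99}

\bibitem{ab} M.~\c{S}. Ahunbay and M.~Bichler, \emph{On the uniqueness of Bayesian
coarse correlated equilibria in standard first-price and all-pay auctions}, SODA
2025, arXiv:2401.01185.

\bibitem{aaf} M.~Aksoy-Pierson, G.~Allon, and A.~Federgruen, \emph{Price
competition under mixed multinomial logit demand functions}, Management Science
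\textbf{59} (2013), 1817--1835.

\bibitem{athey} S.~Athey, \emph{Single crossing properties and the existence of
pure strategy equilibria in games of incomplete information}, Econometrica
\textbf{69} (2001), 861--889.

\bibitem{bhh} M.~Bichler, P.~Hierhager, and J.-S. H\"ohener, \emph{Global
last-iterate convergence of symmetric gradient play in M\"obius pricing games},
arXiv:2611.28897 (2026).

\bibitem{blopw} M.~Bichler, S.~B. Lunowa, M.~Oberlechner, F.~R. Pieroth, and
B.~Wohlmuth, \emph{On the convergence of learning algorithms in Bayesian auction
games}, arXiv:2311.15398 (2023).

\bibitem{cn} A.~Caplin and B.~Nalebuff, \emph{Aggregation and imperfect
competition: on the existence of equilibrium}, Econometrica \textbf{59} (1991),
25--59.

\bibitem{cp} X.~Chen and B.~Peng, \emph{Complexity of equilibria in first-price
auctions under general tie-breaking rules}, STOC 2023.

\bibitem{ej} J.~F. Escobar and A.~Jofr\'e, \emph{Monopolistic competition in
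electricity networks with resistance losses}, Economic Theory \textbf{44} (2010),
101--121.

\bibitem{fghk} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender, and
C.~Kokkalis, \emph{Settling the complexity of equilibrium computation in symmetric
first-price auctions}, arXiv:2603.24317 (2026).

\bibitem{gpv} E.~Guerre, I.~Perrigne, and Q.~Vuong, \emph{Optimal nonparametric
estimation of first-price auctions}, Econometrica \textbf{68} (2000), 525--574.

\bibitem{hj} B.~Heymann and A.~Jofr\'e, \emph{Some bidding games converging to
their unique pure equilibrium}, arXiv:2310.02898 (2023).

\bibitem{jain} K.~Jain, \emph{A polynomial time algorithm for computing an
Arrow--Debreu market equilibrium for linear utilities}, SIAM Journal on Computing
\textbf{37} (2007), 303--318.

\bibitem{kmn} M.~Kojima, N.~Megiddo, and T.~Noma, \emph{Homotopy continuation
methods for nonlinear complementarity problems}, Mathematics of Operations
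Research \textbf{16} (1991), 754--774.

\bibitem{lebrun} B.~Lebrun, \emph{Uniqueness of the equilibrium in first-price
auctions}, Games and Economic Behavior \textbf{55} (2006), 131--151.

\bibitem{lsx} J.~Liu, H.~Sun, and H.~Xu, \emph{Bayesian Nash equilibrium in price
competition under multinomial logit demand}, European Journal of Operational
Research (2025).

\bibitem{mr} E.~Maskin and J.~Riley, \emph{Uniqueness of equilibrium in sealed
high-bid auctions}, Games and Economic Behavior \textbf{45} (2003), 395--409.

\bibitem{mo} M.~J. Melitz and G.~I.~P. Ottaviano, \emph{Market size, trade, and
productivity}, Review of Economic Studies \textbf{75} (2008), 295--316.

\bibitem{rosen} J.~B. Rosen, \emph{Existence and uniqueness of equilibrium points
for concave $n$-person games}, Econometrica \textbf{33} (1965), 520--534.

\bibitem{smale} S.~Smale, \emph{A convergent process of price adjustment and
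global Newton methods}, Journal of Mathematical Economics \textbf{3} (1976),
107--120.

\bibitem{sx} Z.~Su and H.~Xu, \emph{Existence and uniqueness theorem of continuous
and monotone Bayesian Nash equilibrium and stability analysis}, arXiv:2511.15457
(2025).

\bibitem{ui} T.~Ui, \emph{Bayesian Nash equilibrium and variational inequalities},
Journal of Mathematical Economics \textbf{63} (2016), 139--146.

\bibitem{vzv} T.~Van~Zandt and X.~Vives, \emph{Monotone equilibria in Bayesian
games of strategic complementarities}, Journal of Economic Theory \textbf{134}
(2007), 339--360.

\bibitem{vives} X.~Vives, \emph{Nash equilibrium with strategic
complementarities}, Journal of Mathematical Economics \textbf{19} (1990),
305--321.

\end{thebibliography}
\end{document}
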